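# A SHORT PROOF OF THE LINEAR BOUNDS FOR THE EMPIRICAL DISTRIBUTION FUNCTION IN THE NON-I.I.D. CASE

Claude

*Autonomous unpublished manuscript*

AMS subject classification: 60G17, 62G30

## ABSTRACT

Consider $N$ pairwise independent random variables with continuous, possibly different, distribution functions. Write $\mathbb F_N$ for their empirical distribution function, $\bar F_N$ for its expectation and $X_{1:N}$ for the smallest observation. We show that

$$E\sup_{x\ge X_{1:N}}\bigl|\log\bigl(\mathbb F_N(x)/\bar F_N(x)\bigr)\bigr|\le 5 .$$

Both of van Zuylen's linear bounds in probability then follow from one application of Markov's inequality. The proof bounds the supremum, for every outcome, by one plus a single integral. The mean of that integral is estimated from the variance of a sum of indicators.

KEY WORDS & PHRASES: *Empirical distribution function, linear bounds, pairwise independence.*

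## 1. NOTATION AND RESULTS

Fix $N\ge1$ and random variables (rv's) $X_{1N},\ldots,X_{NN}$ with distribution functions (df's) $F_{1N},\ldots,F_{NN}$. Their minimum and maximum are written $X_{1:N}$ and $X_{N:N}$. The empirical df and the averaged df are

$$\mathbb F_N(x)=N^{-1}\sum_{n=1}^N 1\{X_{nN}\le x\},\qquad \bar F_N(x)=N^{-1}\sum_{n=1}^N F_{nN}(x),$$

and $\bar F_N^{-1}(p)=\inf\{x:\bar F_N(x)\ge p\}$ for $0<p<1$. We measure their discrepancy by

$$L=\sup_{x\ge X_{1:N}}\left|\log\frac{\mathbb F_N(x)}{\bar F_N(x)}\right|,$$

reading the ratio as $\infty$ if the denominator vanishes. By right continuity the supremum may be taken over rational $x$, so $L$ is measurable.

**THEOREM.** *If $X_{1N},\ldots,X_{NN}$ are pairwise independent and have continuous df's, then $EL\le5$. Moreover, for every $\varepsilon>0$ the number $\beta=e^{-5/\varepsilon}\in(0,1)$, which depends neither on $N$ nor on the df's, satisfies*

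(a) $\quad P\bigl(\mathbb F_N(x)\le\beta^{-1}\bar F_N(x)\text{ for all real }x\bigr)\ge1-\varepsilon,$

(b) $\quad P\bigl(\mathbb F_N(x)\ge\beta\bar F_N(x)\text{ for all }x\ge X_{1:N}\bigr)\ge1-\varepsilon.$

The empirical df of the rv's $-X_{nN}$ takes the value $1-\mathbb F_N(x-)$ at $-x$. Applying the theorem to these rv's and taking limits from the right in $x$ gives the bounds for the other tail.

**COROLLARY.** *Under the same assumptions, and with the same $\beta$,*

(a) $\quad P\bigl(1-\mathbb F_N(x)\le\beta^{-1}(1-\bar F_N(x))\text{ for all real }x\bigr)\ge1-\varepsilon,$

(b) $\quad P\bigl(1-\mathbb F_N(x)\ge\beta(1-\bar F_N(x))\text{ for all }x<X_{N:N}\bigr)\ge1-\varepsilon.$

For mutually independent rv's, assertions (a) and (b) are the theorem of VAN ZUYLEN [6]; for the i.i.d. case see SHORACK [5]. The proof in [6] takes, for each assertion, a union bound over the order statistics. It compares each term with a binomial law by a theorem of HOEFFDING [3], and uses fourth moments to obtain a convergent series. The same author later removed the continuity assumption [7] and improved the bounds [8]. MARCUS and ZINN [4] obtained a one-sided bound by symmetrization. (These descriptions of [4], [7] and [8] rest on their abstracts.) For independent rv's, Theorem 4 of BARBER and SAMWORTH [1] gives (a) with failure probability at most $\beta+2\beta^2$.

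One can shorten the proof in [6] by using Chernoff bounds, or by passing to a geometric grid, as is standard for ratio-type processes (see [2]). Such arguments still estimate a sequence of tail probabilities and add them up. The proof below has no grid, union bound or series, and it needs no comparison theorem, martingale or moment above the second. One rv, which does not depend on $\beta$, controls both (a) and (b).

The analytic idea is old: a monotone function that is far from the diagonal at one point stays away from it on a whole interval, and an integral detects this. A closely related calculation ends Newman's proof of the prime number theorem as presented by ZAGIER [10]. WEI [9, Corollary 3.2] integrates an empirical df on a logarithmic scale to prove a bound of type (a) for dependent Gaussian tests. There a supremum over scales remains and is handled by a Gaussian maximal inequality. Here the weight is chosen so that one integral covers all scales and both directions.

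Independence enters the proof of the theorem only through the following estimate. For $0<u<N$ put

$$S(u)=N\,\mathbb F_N\bigl(\bar F_N^{-1}(u/N)\bigr).$$

This is a sum of pairwise independent indicators. Since $\bar F_N$ is continuous, their means $p_n$ add up to $N\bar F_N(\bar F_N^{-1}(u/N))=u$. Hence

$$\bigl(E|S(u)-u|\bigr)^2\le E(S(u)-u)^2=\sum_{n=1}^Np_n(1-p_n)\le u. \tag{1.1}$$

## 2. PROOF OF THE THEOREM

Let

$$W=\int_0^N\frac{|S(u)-u|}{u\,\max(1,u)}\,du .$$

By (1.1) and Fubini's theorem,

$$EW\le\int_0^1u^{-1/2}\,du+\int_1^\infty u^{-3/2}\,du=4 .$$

Fix an outcome and a point $x\ge X_{1:N}$. Put $s=N\mathbb F_N(x)\in[1,N]$ and $t=N\bar F_N(x)\in[0,N]$. As $\mathbb F_N$ and $\bar F_N$ are nondecreasing,

$$S(u)\ge s\ \text{ for }u>t,\qquad S(u)\le s\ \text{ for }u<t. \tag{2.1}$$

If $t\le s$, then $\max(1,u)\le s$ on $(t,s)$, so that

$$W\ge\int_t^s\frac{s-u}{us}\,du\ge\log\frac st-1 .$$

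If $t>s$, then $\max(1,u)=u$ on $(s,t)$, so that

$$W\ge\int_s^t\frac{u-s}{u^2}\,du\ge\log\frac ts-1 .$$

Thus $L\le1+W$, and $EL\le5$. By Markov's inequality, $L\le5/\varepsilon$ with probability at least $1-\varepsilon$. On this event

$$\beta\bar F_N(x)\le\mathbb F_N(x)\le\beta^{-1}\bar F_N(x)\qquad\text{for all }x\ge X_{1:N}.$$

Since $\mathbb F_N(x)=0$ for $x<X_{1:N}$, this proves both (a) and (b). ∎

The two remarks below are not needed for the theorem.

**REMARK 1 (rates).** The choice $\beta=e^{-5/\varepsilon}$ is far from optimal. The theorem in [6] states no rate, but its proof gives failure probabilities $O(\beta)$ in (a) and $O(\beta^2)$ in (b) as $\beta\to0$. Our argument gives the same orders if the integral is allowed to depend on $\beta$. Let $0<\beta<1$ be arbitrary.

(a): If the inequality in (a) fails at $x$, then $s\ge1$ and $t<\beta s$. By (2.1) and the substitution $y=s/u$,

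$$\int_\beta^N\frac{(S(u)-u)^2}{u^3}\,du\ge\int_{\beta s}^s\frac{(s-u)^2}{u^3}\,du=\int_1^{1/\beta}\frac{(y-1)^2}{y}\,dy\ge\frac{(1-\beta)^3}{3\beta^2}.$$

By (1.1) the left side has mean at most $1/\beta$. The failure probability is therefore at most $3\beta(1-\beta)^{-3}$.

(b): Assume here mutual independence, as in [6]. Expanding the fourth power gives $E(S(u)-u)^4\le u+3u^2$. If the inequality in (b) fails at some $x\ge X_{1:N}$, then $s\ge1$ and $t>s/\beta$. By (2.1),

$$\int_0^N\frac{(S(u)-u)^4}{\max(1/\beta,u)^5}\,du\ge\int_s^{s/\beta}\frac{(u-s)^4}{(s/\beta)^5}\,du=\frac{(1-\beta)^5}{5}.$$

The left side has mean at most $\frac56\beta^3+\frac52\beta^2\le\frac{10}3\beta^2$. The failure probability is therefore at most $\frac{50}{3}\beta^2(1-\beta)^{-5}$.

**REMARK 2 (discontinuous df's).** The theorem remains true for pairwise independent rv's with arbitrary df's. For $0<u<N$ let $q=\bar F_N^{-1}(u/N)$, and choose $\theta\in[0,1]$ with $(1-\theta)\bar F_N(q-)+\theta\bar F_N(q)=u/N$, taking $\theta=1$ if there is no jump at $q$. Redefine

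$$S(u)=N\bigl[(1-\theta)\mathbb F_N(q-)+\theta\,\mathbb F_N(q)\bigr].$$

This has mean $u$ and is a sum of pairwise independent $[0,1]$-valued rv's. Each summand has variance at most its mean, so $E(S(u)-u)^2\le u$ as before. Also $u>t$ implies $q>x$, and $u<t$ implies $q\le x$, so (2.1) still holds. The rest of the proof is unchanged.
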